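\documentclass[aps,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Proof of the Bottleneck Bound for Scale-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sreenivasan {\em et al.}\ bounded the congestion threshold of a connected
network, under any routing, in terms of a quantity $B_T$ defined by its vertex
separators. They then estimated $B_T$ for scale-free networks by means of an
edge expansion theorem. We give a short, self-contained proof of both results.
For the configuration model on $N$ nodes, with loops and multiple edges allowed
and all degrees between $3$ and $K$, we show that $B_T\le 2N(K+2\log_2N)$ with
probability tending to one. This gives $B_T=O(N^{\lambda/(\lambda-1)})$ for
degree exponent $\lambda>2$ under the natural degree cutoff, and
$B_T=O(N^{3/2})$ under the cutoff $N^{1/2}$. The estimate comes from one
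inequality between binomial coefficients and a geometric series, with no appeal
to expansion.
\end{abstract}

\maketitle

A router can forward only so many packets per second, and whatever it cannot
forward has to wait. Good routing relieves a busy router by sending traffic
around it, but only if the network offers a way around. When a handful of nodes
is all that joins two large regions, these nodes must carry the whole exchange
between the regions. In the Internet, whose degrees are reported to follow a
power law \cite{Fal99}, the hubs are the obvious candidates for this role. Two
questions arise: (1) What limit does the wiring of a network place on its
traffic? and (2) How severe can the bottlenecks of a scale-free network be?

Sreenivasan, Cohen, L\'opez, Toroczkai and Stanley \cite{SCLTS} answered the
first question with a bottleneck measure $B_T$, and the second with an upper
estimate for it. Their first answer is a brief pigeonhole argument, and the
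work lies in the second. It starts from the theorem of Gkantsidis, Mihail and
Saberi \cite{GMS} that sparse random graphs with prescribed degrees, all at
least three, are edge expanders. It then integrates the tail of the degree
distribution and optimizes over the size of the region that is cut off. The
last two steps can be replaced by the remark that $x$ nodes of degree at most
$K$ meet at most $Kx$ edges, but this leaves the whole difficulty inside the
expansion theorem. Theorems of that kind are proved by first-moment estimates
that follow both the total degree of a set and the number of edges leaving it
\cite{Bol88,GMS,BKW}, or by switchings \cite{ARY}.

In this Letter we count the separators directly, and neither of those two
quantities has to be followed. Small and large regions are treated together,
without Stirling's formula. The first-moment method itself is classical for
the connectivity of random graphs with given degrees \cite{Wor81,Luc92}, and
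our treatment of the separator is akin to Janson's device of breaking a deleted
node into its half-edges \cite{Jan09}. What we add is the bound (\ref{key})
below, whose form reduces the estimate to a geometric series.

Our random networks come from the configuration model (CM) \cite{Bol80,MR95}.
Each of the $N$ nodes receives as many half-edges, or {\em stubs}, as its
prescribed degree. The total number of stubs is even, and a uniformly random
pairing of them forms the edges. This is the ensemble of Ref.~\cite{GMS}, on
which the estimate in Ref.~\cite{SCLTS} rests. We do not condition on the
absence of loops and multiple edges. Erasing the former and merging the latter
changes no separator, so our estimate also holds after this is done.

{\em The Routing Problem.}
Let $G$ be a connected network on $N$ nodes. We use the traffic model of
Ref.~\cite{SCLTS}. In each time step every node creates a packet with
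probability $\gamma$ and addresses it to a uniformly chosen other node. Every
node can forward at most one packet per step to a neighbor, and a packet leaves
the network only at its destination. If $n(t)$ is the number of packets present
after $t$ steps, the congestion threshold $\gamma_c$ is the supremum of the
rates $\gamma$ for which $\langle n(t)\rangle/t\to0$. A {\em static} protocol
fixes one route for each pair of nodes. Its maximal betweenness $B$ is the
largest number of routes through a single node.

Call a partition of the nodes into sets $A,X,C$ a {\em separation} if $A$ and
$C$ are nonempty and no edge joins them. We write $a,x,c$ for the three sizes,
and always name the sides so that $a\le c$. A network is connected exactly when
all its separations have $x\ge1$. In that case we put
\begin{equation}
B_T=\max_{\text{separations}}\frac{ac}{x},
\end{equation}
with $B_T=0$ if there is no separation.

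The answer to the first question is that, on every connected network with a
separation,
\begin{equation}
B\ge B_T,\qquad \gamma_c\le\frac{N-1}{2B_T}. \label{top}
\end{equation}
The first inequality holds for every static protocol, and the second for every
routing rule, static or adaptive.

To prove this, fix a separation attaining $B_T$. All $ac$ routes between $A$
and $C$ pass through $X$, so some node of $X$ lies on at least $ac/x$ of them.
This is the count of Ref.~\cite{SCLTS}, and it applies equally to the packets
themselves. In $t$ steps an average of $2\gamma act/(N-1)$ packets is created
on one side for the other. None is delivered until a node of $X$ has forwarded
it, and $X$ forwards at most $xt$ packets in this time. Hence
\[
\frac{\langle n(t)\rangle}{t}\ge\frac{2\gamma ac}{N-1}-x,
\]
which is positive once $\gamma>(N-1)/(2B_T)$. This proves (\ref{top}). The
factor two, absent in Ref.~\cite{SCLTS}, comes from counting both directions.

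{\em The Separator Estimate.}
We now show that, for any prescribed degrees between $3$ and $K$, with
probability $1-O(N^{-1/2})$ the CM is connected and satisfies
\begin{equation}
B_T\le 2N\,(K+2\log_2N). \label{main}
\end{equation}
The constant in the error term is absolute, and $K$ may depend on $N$ in any
way.

Let $W(i,j)=\binom{i+j}{i}$ be the number of words made of $i$ zeros and $j$
ones. It is nondecreasing in each argument. Writing $r$ such words one after
another shows that
\begin{equation}
W(ri,rj)\ge W(i,j)^r. \label{words}
\end{equation}
We use this inequality three times: with $r=2$ because an edge has two ends,
with $r=3$ because a node has at least three stubs, and with $r=a$ to obtain a
geometric series.

Call a set of stubs {\em closed} if its members are paired among themselves. A
set of odd size is never closed. Consider then a set $S$ containing $2i$ stubs
and omitting $2j$. There are $W(2i,2j)$ sets of this size, all equally likely
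to be closed. In every pairing exactly $W(i,j)$ of them are closed, one for
each choice of $i$ edges. Therefore, by (\ref{words}),
\begin{equation}
\Pr(S\text{ closed})=\frac{W(i,j)}{W(2i,2j)}\le W(2i,2j)^{-1/2}.
\label{closed}
\end{equation}

Next fix a partition $A,X,C$ of the nodes. If it is a separation, the stubs of
$A$ together with their partners form a closed set that contains every stub of
$A$ and no stub of $C$. There are at most $2^{Kx}$ sets containing every stub
of $A$ and no stub of $C$, since only the stubs of $X$ remain to be decided.
Each of them contains at least $3a$ stubs and omits at least $3c$. By
(\ref{closed}) and (\ref{words}), each is closed with probability at most
$W(3a,3c)^{-1/2}\le W(a,c)^{-3/2}$. Thus
\begin{equation}
\Pr(A,X,C\text{ is a separation})\le 2^{Kx}\,W(a,c)^{-3/2}. \label{key}
\end{equation}
There are $\binom Nx W(a,c)$ partitions with sizes $a,x,c$. So the probability
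$p(a,x)$ that some separation has these sizes obeys
\begin{equation}
p(a,x)\le\binom Nx 2^{Kx}\,W(a,c)^{-1/2}. \label{union}
\end{equation}

It remains to sum. Since $a\le c$, we have
$W(a,c)\ge W(a,a)\ge W(1,1)^a=2^a$. With $\kappa=K+2\log_2N$, this gives
\begin{align}
\sum_{x\ge1}\sum_{a>2\kappa x}p(a,x)
&\le\sum_{x\ge1}N^x2^{Kx}\sum_{a>2\kappa x}2^{-a/2}\nonumber\\
&\le4\sum_{x\ge1}N^{-x}=\frac4{N-1}. \label{sum}
\end{align}
For $x=0$, the bound (\ref{union}) shows that the network is disconnected with
probability at most
\[
\sum_{1\le a\le N/2}\binom Na^{-1/2}\le
\frac2{\sqrt N}+N\binom N3^{-1/2},
\]
which is $O(N^{-1/2})$. Outside these two events, every separation has $x\ge1$
and $a\le2\kappa x$, and so $ac/x\le2\kappa N$. This proves (\ref{main}).

{\em Scale-Free Networks.}
Let the degrees be at least three and follow a power law $P(k)\sim
k^{-\lambda}$, with $\lambda>2$ fixed. Under the natural cutoff
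$K=O(N^{1/(\lambda-1)})$ the logarithm in (\ref{main}) is absorbed. With
probability $1-O(N^{-1/2})$ we obtain
\begin{equation}
B_T=O\bigl(N^{\lambda/(\lambda-1)}\bigr), \label{sf}
\end{equation}
which is the estimate $B_e$ of Ref.~\cite{SCLTS}. For $2<\lambda<3$, the cutoff
$K=O(N^{1/2})$ is often imposed to suppress degree correlations \cite{CBP}.
The same substitution then gives their second estimate,
\begin{equation}
B_T=O\bigl(N^{3/2}\bigr). \label{cut}
\end{equation}

One may also draw the degrees independently from $P(k)$ with no cutoff, adding
one stub if their sum is odd. For $\omega\ge2$, a union bound shows that some
degree exceeds $\omega N^{1/(\lambda-1)}$ with probability
$O(\omega^{1-\lambda})$. Since (\ref{main}) is uniform in the degrees, we may
condition on them. It follows that $B_T/N^{\lambda/(\lambda-1)}$ is bounded in
probability, so (\ref{sf}) holds in that sense.

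The logarithm in (\ref{main}) matters only for very small $K$, as in the limit
$\lambda\to\infty$. There Ref.~\cite{SCLTS} obtains $B_T=O(N)$ by quoting the
vertex expansion of random regular graphs. This too follows from
(\ref{union}), if we bound $\binom Nx$ less wastefully. Suppose that $x\ge1$
and $a>24Kx$, and write $W=W(a,c)$. Then $a+c\ge4N/5$ and $4x\le a\le c$, so
\[
W\ge\binom{a+c}{4x}\ge\Bigl(\frac N{5x}\Bigr)^{4x}.
\]
Hence $\binom Nx\le(eN/x)^x\le16^xW^{1/4}$. Also
$16^x2^{Kx}\le2^{3Kx}\le2^{a/8}\le W^{1/8}$. As $W$ is at least both $2^a$ and
$N/2$, we get
\[
p(a,x)\le W^{-1/8}\le(2/N)^{1/16}\,2^{-a/16}.
\]
Each $a$ allows fewer than $a$ values of $x$, so these probabilities sum to
$O(N^{-1/16})$. Thus, for any degrees between $3$ and $K$, we have
$B_T\le24NK$ with probability tending to one. For bounded degrees this is
$O(N)$.

As in Ref.~\cite{SCLTS}, the bounds (\ref{sf}) and (\ref{cut}) are upper
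estimates of $B_T$. We do not claim that they are sharp, or that any protocol
attains $B_T$. The hub avoidance protocol of that paper was assessed by
simulation and is not considered here.

To summarize, the topological limit on traffic is a count of the packets that
must cross a separator, and its estimate for the CM with minimum degree three
is a count of binary words. Once a separator $X$ is fixed, the remaining nodes
can be divided in $W(a,c)$ ways. Each division is a separation with probability
at most $2^{Kx}W(a,c)^{-3/2}$, and the spare factor $W(a,c)^{-1/2}$ rules out
every severe bottleneck.

\end{document}
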